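# CUBE-ROOT BOUNDS FOR K-MAPPING METHODS WITH VARYING WEIGHTS AND ORDERS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The $K$-mapping in the viscosity scheme of Farid and Kazmi makes one relaxed sweep through $N$ nonexpansive mappings in a Hilbert space. We ask how many sweeps are needed, in the worst case, to bring the largest fixed point residual below a fixed fraction $\varepsilon\le1/2$ of the initial distance to the solution set. Weights and orders are prescribed in advance, and only convex combinations are taken between sweeps. Repeating one $K$-mapping takes order $N^{1/2}$ sweeps. If the order is fixed, as in their scheme, every choice of weights needs at least $N^{1/3}/140$ sweeps, and this is attained up to a factor $O(\log^2N)$. Orders taken from a finite affine plane attain $O(N^{1/3})$, which is optimal among schedules whose weight matrices have bounded rank and bounded column sums. Every prescribed schedule needs at least $N^{1/5}/14$ sweeps. The exact exponent for unrestricted schedules is left open.

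*Mathematics Subject Classification:* 47H09, 47H10, 47J25, 90C60.

*Key words and phrases:* $K$-mapping, common fixed point, lower complexity bound, reordering.

## 1. Introduction

In what follows, $C$ is a nonempty closed convex subset of a real Hilbert space $H$, and $T_1,\dots,T_N:C\to C$, $N\ge2$, are nonexpansive with $F=\bigcap_j\mathrm{Fix}(T_j)\ne\emptyset$. The *residual* of $x\in C$ is
$$\operatorname{res}(x)=\max_{j}\|x-T_jx\|.$$

Kangtunyakarn and Suantai [3] combined such a family into the *$K$-mapping*
$$K_k=\big((1-\lambda_{k,N})I+\lambda_{k,N}T_N\big)\cdots\big((1-\lambda_{k,1})I+\lambda_{k,1}T_1\big).\tag{1.1}$$
We call one evaluation of it a *sweep*.

Farid and Kazmi [2, Theorem 3.1] used (1.1) in a strongly convergent scheme for a split generalized equilibrium problem, a variational inequality and a fixed point problem. Take the equilibrium and variational inequality data to be trivial, the strongly positive operator to be $I$, and the viscosity term to be the constant $x_1$. Their scheme becomes
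$$x_{k+1}=\alpha_kx_1+\beta_kx_k+(1-\alpha_k-\beta_k)K_kx_k.\tag{1.2}$$
The weights may change with $k$, but their hypotheses force them to converge. It is natural to ask how much could be gained from arbitrary weights, or from changing the order of the factors in (1.1).

The usual estimate for the arithmetic mean of the mappings loses a factor $N$; see, for example, [1, Section 4.2]. One under-relaxed $K$-mapping loses only $\sqrt N$, by an elementary argument recalled in Corollary 3.5. Sun and Ye [10] proved polynomial gaps between cyclic and randomized coordinate and projection methods, and Yu and Diakonikolas [12] gave tight bounds for the cyclic Kaczmarz method. Woodworth and Srebro [11] separated deterministic from randomized methods for finite sums, where the error is an objective value. Rajput et al. [9] and Lu et al. [7] studied the choice of permutations in incremental gradient methods. These results do not treat the largest residual of nonexpansive mappings under an arbitrary prescribed schedule.

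In this paper we prove two lower bounds, which apply to (1.2) for all control sequences with $\alpha_k+\beta_k\le1$, and give two constructions that break the $\sqrt N$ barrier. They are collected in Corollary 3.5.

Three classical ideas are used. The examples move a point along a sphere in small steps, as in the constructions of divergent products of projections [5]. The first construction uses the dyadic argument of Rademacher and Menshov [4]. The second uses the orthogonality behind the finite Radon transform [8].

## 2. Preliminaries

We write $a\lesssim b$ if $a$ is at most an absolute constant times $b$.

**Definition 2.1.** A *schedule* of length $n\ge1$ gives, for each $k\le n$, an order $\prec_k$ of $\{1,\dots,N\}$ and weights $\lambda_{k,j}\in[0,1]$. It does not depend on the mappings or on the starting point. Let $K_k$ apply the mappings $(1-\lambda_{k,j})I+\lambda_{k,j}T_j$ in the order $\prec_k$. A *$K$-method* with this schedule starts at $x_1=x\in C$ and chooses
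$$x_{k+1}\in\operatorname{conv}\{x,K_1x_1,\dots,K_kx_k\},\qquad 1\le k\le n.$$
It has *accuracy* $\varepsilon$ if $\operatorname{res}(x_{n+1})\le\varepsilon\operatorname{dist}(x,F)$ for all $H,C,T_1,\dots,T_N$ and $x$.

In our lower bounds the convex coefficients may even depend on the data. In our constructions they are fixed.

In sweep $k$, let $y_{k,0}=x_k,\dots,y_{k,N}=K_kx_k$ be the successive points, and let $v_{k,j}$ be the one at which $T_j$ is evaluated. Put
$$r_{k,j}=v_{k,j}-T_jv_{k,j},\qquad \rho_k^2=\sum_j\|r_{k,j}\|^2,\qquad d_k=x_k-K_kx_k=\sum_j\lambda_{k,j}r_{k,j}.$$
The identity
$$\|(1-t)u+tv\|^2=(1-t)\|u\|^2+t\|v\|^2-t(1-t)\|u-v\|^2\tag{2.1}$$
gives, for $p\in F$,
$$\|K_kx_k-p\|^2\le\|x_k-p\|^2-\sum_j\lambda_{k,j}(1-\lambda_{k,j})\|r_{k,j}\|^2.\tag{2.2}$$
We also use
$$\|x-T_jx\|\le\|v-T_jv\|+2\|x-v\|\qquad(x,v\in C)\tag{2.3}$$
and the Taylor estimate
$$|1-\lambda+\lambda e^{\mathrm i\theta}-e^{\mathrm i\lambda\theta}|\le\lambda\theta^2\qquad(0\le\lambda\le1,\ \theta\in\mathbb R).\tag{2.4}$$

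**Lemma 2.2.** *Suppose that a $K$-method has accuracy $1/2$. If $0\in F$, $\|x\|=1$ and $\operatorname{res}(x)\ge1$, then $\sum_{k\le n}\|x-K_kx\|\ge1/4$.*

*Proof.* Since $\|K_kx_k-x\|\le\|x_k-x\|+\|K_kx-x\|$, induction gives $\|x_{n+1}-x\|\le\sum_k\|x-K_kx\|$. By (2.3), $1\le\frac12+2\|x_{n+1}-x\|$. □

**Lemma 2.3.** *If $S_1,\dots,S_N:C\to C$ are nonexpansive and $z_0=x,z_1,\dots,z_N\in C$, then*
$$\|x-S_N\cdots S_1x\|\le\|x-z_N\|+\sum_t\|S_tz_{t-1}-z_t\|.$$

*Proof.* By induction, $\|S_t\cdots S_1x-z_t\|\le\sum_{s\le t}\|S_sz_{s-1}-z_s\|$. □

**Lemma 2.4** [6]. *Let $W:C\to C$ be nonexpansive, $Wp=p$, and $z_{t+1}=\frac1{t+2}z_0+\frac{t+1}{t+2}Wz_t$. Then $\|z_t-Wz_t\|\le2\|z_0-p\|/(t+1)$.*

A $K$-method with fixed coefficients defines a nonexpansive mapping $W:x\mapsto x_{n+1}$ that fixes every point of $F$. We say that it has *descent constant* $\kappa$ if, for all data and all $p\in F$,
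$$\operatorname{res}(x)^2\le\kappa\big(\|x-p\|^2-\|Wx-p\|^2\big).$$

**Lemma 2.5.** *If a $K$-method of length $n$ has descent constant $\kappa$, then repeating its schedule $\lceil4\kappa/\varepsilon^2\rceil$ times gives a $K$-method of accuracy $\varepsilon$.*

*Proof.* Apply Lemma 2.4 with $z_0=x$ and $p=P_Fx$. Since $\|z_t-p\|\le\|x-p\|$,
$$\operatorname{res}(z_t)^2\le2\kappa\|x-p\|\,\|z_t-Wz_t\|\le\frac{4\kappa\|x-p\|^2}{t+1}.\qquad\square$$

Both constructions use the following instance of (1.2):
$$x_{k+1}=\alpha x+(1-\alpha)\frac{x_k+K_kx_k}2,\qquad\alpha=\frac1{n+1},\quad1\le k\le n.\tag{2.5}$$

**Lemma 2.6.** *In (2.5), let all weights be at most $1/2$, let $p\in F$, and put $D=\|x-p\|^2-\|x_{n+1}-p\|^2$. Then*
$$\frac1n\sum_k\|x_k-x\|^2+\sum_k\|x_{k+1}-x_k\|^2+\sum_k\|d_k\|^2+\sum_{k,j}\lambda_{k,j}\|r_{k,j}\|^2\lesssim D.$$

*Proof.* Put $u_k=x_k-d_k/2$ and $D_k=\|x-p\|^2-\|x_k-p\|^2$. By (2.1) and (2.2),
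$$D_{k+1}\ge(1-\alpha)\Big(D_k+\alpha\|u_k-x\|^2+\tfrac14\|d_k\|^2+\tfrac14\sum_j\lambda_{k,j}\|r_{k,j}\|^2\Big).$$
Iterate this, using $D_1=0$ and $(1-\alpha)^n\ge1/e$. Finally, $\|x_{k+1}-x\|\le\|u_k-x\|$ and $x_{k+1}-x_k=-d_k/2+\alpha(x-u_k)$. □

## 3. Main Results

We first keep the order $1,\dots,N$ in every sweep, as in [2].

**Theorem 3.1.** *Let a $K$-method of length $n$ with this fixed order have accuracy $1/2$.*

(i) *For arbitrary weights, $n\ge N^{1/3}/140$.*

(ii) *If the weights do not depend on $k$, then $n\ge N^{1/2}/80$.*

*Both bounds already hold for mappings of a planar sector.*

*Proof.* Put $\vartheta=\pi/3$, $C=\{\varrho e^{\mathrm i\vartheta s}:\varrho\ge0,\ 0\le s\le1\}$ and $x=1$. A $1$-Lipschitz function $g:[0,1]\to[0,1]$ defines the mapping $\varrho e^{\mathrm i\vartheta s}\mapsto\varrho e^{\mathrm i\vartheta g(s)}$. It fixes $0$ and is nonexpansive by the law of cosines.

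Fix integers $1\le\ell,L\le N$ and $\delta\in(0,1]$. Let $T_j$ correspond to
$$g_j(s)=\begin{cases}s,&j\le\ell-L,\\ \min\{s+\delta,1\},&\ell-L<j<\ell,\\ 1,&j=\ell,\\ \max\{s-\delta,0\},&j>\ell.\end{cases}$$
Then $\|x-T_\ell x\|=1$. Consider one $K$-mapping $K$, with weights $\lambda_j$, and set $\lambda_j=0$ for $j\le0$. Put
$$\Lambda^-_\ell=\delta\sum_{\ell-L<j<\ell}\lambda_j,\qquad\Lambda^+_\ell=\delta\sum_{j>\ell}\lambda_j,$$
$$b_\ell=\lambda_\ell\mathbf 1_{\{\Lambda_\ell^-<1\}},\qquad c_\ell=\big(\min\{1,\Lambda_\ell^-\}-\Lambda_\ell^+\big)_+.$$

**Claim 1.** $\|x-Kx\|\le5(\delta+b_\ell+c_\ell)$.

Define $s_0=0$, $\Delta_j=g_j(s_{j-1})-s_{j-1}$ and $s_j=s_{j-1}+\lambda_j\Delta_j$. The sequence $s_j$ stays in $[0,1]$, is nondecreasing up to index $\ell$, and is nonincreasing afterwards. Hence $\sum_{j\ne\ell}\lambda_j\Delta_j^2\le2\delta$. Also,
$$\min\{\Lambda_\ell^-,1-\delta\}\le s_{\ell-1}\le\min\{1,\Lambda_\ell^-\},$$
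so $\lambda_\ell\Delta_\ell^2\le\lambda_\ell\Delta_\ell\le\delta+b_\ell$. Therefore
$$s_N\le\max\{\delta,s_\ell-\Lambda_\ell^+\}\le\delta+b_\ell+c_\ell.$$
Lemma 2.3, with $z_j=e^{\mathrm i\vartheta s_j}$, and (2.4) give
$$\|x-Kx\|\le\vartheta(\delta+b_\ell+c_\ell)+\vartheta^2(3\delta+b_\ell),$$
which proves the claim.

**Claim 2.** $\sum_\ell b_\ell\le4N/(L\delta)$ and $\sum_\ell c_\ell\le L$.

In a block of at most $L$ consecutive indices, consider the last $\ell$ with $b_\ell>0$. The earlier weights in the block sum to less than $1/\delta$, so the block contributes at most $2/\delta$. At most $2N/L$ blocks cover all indices.

Next, $h(t)=\min\{1,\delta\sum_{j>t}\lambda_j\}$ is nonincreasing with values in $[0,1]$, and $c_\ell\le h(\ell-L)-h(\ell)$. These differences sum to at most $L$.

For (i), take $L=\lceil N^{2/3}\rceil$ and $\delta=N^{-1/3}$. Sum Claim 1 over the sweeps and average over $\ell$. For some $\ell$,
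$$\sum_k\|x-K_kx\|\le5n\Big(\delta+\frac4{L\delta}+\frac LN\Big)\le35nN^{-1/3}.$$
Now apply Lemma 2.2.

For (ii), we may assume $N\ge16$. If some $\lambda_\ell\le N^{-1/2}$, use instead $T_\ell=0$ and $T_j=I$ for $j\ne\ell$. Otherwise take $\ell=\lceil N/2\rceil$, $L=N$ and $\delta=4N^{-1/2}$, so that $b_\ell=c_\ell=0$. In both cases $\|x-Kx\|\le20N^{-1/2}$, and Lemma 2.2 applies. □

The exponent in (i) is sharp. It is attained by stopping sweeps at different places.

**Theorem 3.2.** *There is a $K$-method with the fixed order $1,\dots,N$, of length less than $4N^{1/3}$, with descent constant $\kappa\lesssim\log^2N$.*

*Proof.* Choose $n=2^h$ with $N^{1/3}\le n<2N^{1/3}$. For $1\le b\le n$, let $P_b$ be the $K$-mapping with weight $1/n$ for $j\le(b-1)N/n$ and weight $0$ otherwise. Put $\theta=1/(h+1)$. For dyadic intervals $B\subset\{1,\dots,n\}$ with left and right halves $B',B''$, define
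$$V_{\{b\}}=\tfrac12(I+P_b),\qquad V_B=\theta I+(1-\theta)V_{B''}V_{B'}.$$
Let $V=V_{\{1,\dots,n\}}$, and let $z_B$ be the argument of $V_B$ in the evaluation of $Vx$. Apply (2.1) at every node. Since $(1-\theta)^h\ge1/e$,
$$D':=\|x-p\|^2-\|Vx-p\|^2\ge\frac\theta e\sum_B\|z_B-V_Bz_B\|^2.$$
The vector $x-z_{\{b\}}$ is a sum of at most $h$ displacements $z_B-V_Bz_B$, with distinct $B\neq\{b\}$. Thus (2.3), applied to $P_b$, and the Cauchy–Schwarz inequality give
$$\|x-P_bx\|^2\le4e(h+1)^2D'\qquad(1\le b\le n).\tag{3.1}$$

Separately, run (2.5) from $x$ with all weights equal to $1/n$. By Lemma 2.6, some $k$ satisfies $\|x_k-x\|^2+\rho_k^2\lesssim D$. Given $j$, choose $b$ with $(b-1)N/n<j\le bN/n$. At most $N/n$ steps lead from $P_bx_k$ to $v_{k,j}$, so
$$\|v_{k,j}-P_bx_k\|\le n^{-1}\sqrt{N/n}\,\rho_k\le\rho_k.$$
Hence $\|v_{k,j}-x\|\le\rho_k+\|x_k-x\|+\|P_bx-x\|$. By (2.3) and (3.1),
$$\operatorname{res}(x)^2\lesssim(h+1)^2(D+D').$$
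The mapping $Wx=\frac12(Vx+x_{n+1})$ uses $2n$ sweeps and decreases $\|x-p\|^2$ by at least $(D+D')/2$. □

We now allow a different order in every sweep. The next example rotates $x$ so that it is invisible to one mapping at the evaluations that matter, and returns it almost to its starting position at the end of every sweep.

**Theorem 3.3.** *Consider any schedule of length $n$. Let $R,m\ge1$ be such that the matrix $(\lambda_{k,j})$ has rank at most $R$ and $\sum_k\lambda_{k,j}\le m$ for all $j$. Then there are linear nonexpansive mappings of a finite-dimensional Hilbert space and a unit vector $x$ such that*
$$\operatorname{res}(x)\ge1,\qquad\sum_k\|x-K_kx\|\le20\,n\,(Rm/N)^{1/3}.$$
*Consequently, accuracy $1/2$ requires $Rmn^3\ge N/80^3$.*

*Proof.* Let $w_k=(\lambda_{k,j})_j\in\mathbb R^N$, and let $E$ be the span of these vectors. Obtain $w_{k,\ell}$ from $w_k$ by keeping the coordinates $j\prec_k\ell$ and setting the others to zero. Put
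$$\delta_{k,\ell}=\operatorname{dist}(w_{k,\ell},E),\qquad a_{k,\ell}=\min\{\lambda_{k,\ell},\,m/\delta_{k,\ell}^2\},$$
with $m/0=\infty$.

**Claim 1.** For some $\ell$, $\sum_ka_{k,\ell}\le\frac92n(Rm/N)^{1/3}$.

Fix $k$ and $0<t<1$. List the indices $\ell$ with $a_{k,\ell}>t$ in the order $\prec_k$. Starting with the first, select every $g$-th one, where $g=\lceil8m/t^3\rceil$.

The differences of consecutive selected vectors $w_{k,\ell}$ have disjoint supports. Each has squared norm at least $gt^2\ge8m/t$ and squared distance at most $4m/t$ from $E$. After normalization they are orthonormal, and their projections onto $E$ have squared norm at least $1/2$. Since $\dim E\le R$, there are at most $2R$ of them.

The list therefore has at most $(2R+1)g\le27Rm/t^3$ members, and
$$\sum_\ell a_{k,\ell}\le\int_0^\infty\min\{N,27Rm/t^3\}\,dt=\tfrac92N(Rm/N)^{1/3}.$$
Sum over $k$ and average over $\ell$.

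**Claim 2.** For this $\ell$ there is an example with $\sum_k\|x-K_kx\|\le\frac{\sqrt3\pi^2}4\sum_ka_{k,\ell}$.

Let $G=\{k:m/\delta_{k,\ell}^2<\lambda_{k,\ell}\}$. For $k\in G$, put
$$\omega^k=\frac{\pi}{2\delta_{k,\ell}^2}P_{E^\perp}w_{k,\ell}.$$
Then $\omega^k\perp E$, $\langle\omega^k,w_{k,\ell}\rangle=\pi/2$ and $\|\omega^k\|^2=\pi^2/(4\delta_{k,\ell}^2)$.

Let $C=H$ be the space of complex functions on $\{-1,1\}^G$, with the $L^2$ norm of the uniform probability measure, regarded as a real space. Write $\mathbb E$ for the mean. Define
$$x\equiv1,\qquad\theta_j(\sigma)=\sum_{k\in G}\sigma_k\omega^k_j,$$
$$T_jf=e^{\mathrm i\theta_j}f\quad(j\ne\ell),\qquad T_\ell f=e^{\mathrm i\theta_\ell}(f-\mathbb Ef).$$
These mappings are linear and nonexpansive, and $T_\ell x=0$.

In sweep $k$, apply Lemma 2.3 with $z_t=\exp(\mathrm i\sum\lambda_{k,j}\theta_j)$, where the sum runs over the first $t$ indices of that sweep. Since every $\omega^{k'}$ is orthogonal to $w_k$, we have $z_N=x$. Just before $T_\ell$ is used, the mean of $z_t$ is
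$$\prod_{k'\in G}\cos\langle\omega^{k'},w_{k,\ell}\rangle.$$
This vanishes if $k\in G$, and has modulus at most $1$ otherwise. By (2.4) and the fourth moment bound $\|\theta_j^2\|_{L^2}\le\sqrt3\sum_{k\in G}(\omega_j^k)^2$,
$$\sum_k\|x-K_kx\|\le\sqrt3\,m\sum_{k\in G}\|\omega^k\|^2+\sum_{k\notin G}\lambda_{k,\ell}.$$
This proves Claim 2.

Since $\frac92\cdot\frac{\sqrt3\pi^2}{4}<20$, the two claims give the example. Lemma 2.2 gives the last assertion. □

The bound is attained with $R=m=1$, by the recursion (2.5) itself and with no logarithmic loss.

**Theorem 3.4.** *Let $q$ be the least prime with $q\ge\max\{64,\sqrt N\}$. Put $M=q^2$, and let $n=4^J$ be the least power of $4$ with $n^3\ge M$. Add $M-N$ identity mappings and label the family by the points of $\mathbb Z_q^2$. In sweep $k$, visit the lines*
$$\{(a,b):b=ka+t\},\qquad t=0,\dots,q-1,$$
*one after another, in any order within each line. Give every mapping the weight $8^{-\nu(k)}/n$, where $2^{\nu(k)}$ is the largest power of $2$ dividing $k$.*

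*Then $n\lesssim N^{1/3}$, and (2.5) has descent constant $\kappa\lesssim1$.*

*Proof.* Bertrand's postulate gives $M\lesssim N$. Also $n<4q^{2/3}\le q$, so the $n$ slopes are distinct.

For $0\le l\le J$, let $\mathbb E_l$ denote the average over the sweeps with $\nu(k)=l$. There are $g_l=n/2^{l+1}$ of them, with weight $\mu_l=8^{-l}/n$. Put
$$\gamma_l=\sqrt{M/g_l},\qquad\eta_l=2^{-l/2}+2^l/\sqrt n.$$
Let $D$ be as in Lemma 2.6. That lemma, $M\le n^3$ and $2^J=\sqrt n$ give
$$\mathbb E_l\rho_k^2\lesssim16^lD,\qquad\mathbb E_l\big(\mu_l^2\rho_k^2+\|d_k\|^2\big)\lesssim D/g_l,\tag{3.2}$$
$$4^l\mu_l\gamma_l+g_l^{-1/2}\lesssim\eta_l,\qquad\sum_{l\le J}\eta_l\lesssim1.\tag{3.3}$$
Define $A\ge0$ and the centres $c_l$ by
$$A^2=D+\max_{l\le J}\mathbb E_l\max_t\|y_{k,t}-x\|^2,\qquad c_l=\mathbb E_l\frac1M\sum_jv_{k,j}.$$
Then $\|c_l-x\|\le A$. We shall prove that $A^2\lesssim D$, in four claims.

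For a scalar or $H$-valued function $f$ on $\mathbb Z_q^2$, let $\langle f\rangle$ be its mean and put $\|f\|_2^2=\sum_j\|f(j)\|^2$.

**Claim 1.** Let $I_k$ be a set of consecutive indices in sweep $k$, and let $\|c-x\|\le A$. Then
$$\|\mathbb E_l(f_k-\langle f_k\rangle)\|_2\lesssim\begin{cases}\gamma_l,&f_k(j)=\mathbf 1_{I_k}(j),\\ \gamma_lA,&f_k(j)=\mathbf 1_{I_k}(j)(v_{k,j}-c).\end{cases}$$

Write $f_k-\langle f_k\rangle=f_k'+f_k''$, where $f_k'$ is constant on each line of slope $k$ and $f_k''$ has mean zero on each such line. Two lines of different slopes meet exactly once, and $\langle f_k'\rangle=0$. Hence the $f_k'$ are mutually orthogonal, and
$$\|\mathbb E_lf_k'\|_2^2\le\gamma_l^2\,\mathbb E_l\|f_k\|_\infty^2.$$

At most two lines of slope $k$ are only partly contained in $I_k$. Together they contribute at most $2q\|f_k\|_\infty^2$ to $\|f_k''\|_2^2$, and $q\le\gamma_l^2$. In the first case the other lines contribute nothing.

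In the second case, the squared oscillation of $f_k$ on any other line is at most $q\mu_l^2\sum\|r_{k,j}\|^2$, summed over that line. These lines therefore contribute at most $M\mu_l^2\rho_k^2$ in total. The claim follows from (3.2) and $\mathbb E_l\|f_k\|_\infty^2\le4A^2$.

**Claim 2.** Let $l'\in\{l,l+1\}$ with $l'\le J$. For any times $0\le s_k\le t_k\le M$,
$$\mathbb E_l\big(\|y_{k,t_k}-c_{l'}\|^2-\|y_{k,s_k}-c_{l'}\|^2\big)\lesssim\eta_lA\sqrt D.\tag{3.4}$$

Translate so that $c_{l'}=0$. The parameters at levels $l$ and $l'$ agree up to absolute factors. Let $I_k$ be the set of indices processed between times $s_k$ and $t_k$. The left side of (3.4) equals
$$\mathbb E_l\sum_{j\in I_k}\big(-2\mu_l\langle r_{k,j},v_{k,j}\rangle+\mu_l^2\|r_{k,j}\|^2\big).$$
The second term contributes $O(D/g_l)$, which is within the required bound. Put
$$\bar v_j=\mathbb E_{l'}v_{k,j},\qquad\bar r_j=\mathbb E_{l'}r_{k,j},\qquad e_j=\mathbb E_{l'}\langle r_{k,j},v_{k,j}\rangle.$$
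The mapping $I-T_j$ is monotone. Averaging $\langle r_{k,j}-r_{k',j},v_{k,j}-v_{k',j}\rangle\ge0$ over the sweeps $k'$ of level $l'$ gives
$$-\langle r_{k,j},v_{k,j}\rangle\le-\langle r_{k,j},\bar v_j\rangle-\langle\bar r_j,v_{k,j}\rangle+e_j.\tag{3.5}$$
We estimate the three terms after applying $\mu_l\mathbb E_l\sum_{j\in I_k}$.

For the first term, Claim 1 at level $l'$, with full index sets, gives $\|\bar v\|_2\lesssim\gamma_lA$, because $\langle\bar v\rangle=c_{l'}=0$. By (3.2), its contribution is $O(4^l\mu_l\gamma_lA\sqrt D)$.

For the second term, take $f_k=\mathbf 1_{I_k}v_{k,\cdot}$ and separate its mean. We have $\|\bar r\|_2\lesssim4^l\sqrt D$ and $\mu_{l'}\sum_j\bar r_j=\mathbb E_{l'}d_k$. Claim 1 and (3.2) bound the contribution by a constant times
$$\big(4^l\mu_l\gamma_l+g_l^{-1/2}\big)A\sqrt D.\tag{3.6}$$

For the third term, take $f_k=\mathbf 1_{I_k}$ and again separate its mean. We have
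$$\|e\|_2\le\mathbb E_{l'}\big(\rho_k\max_j\|v_{k,j}\|\big)\lesssim4^lA\sqrt D.$$
Telescoping along complete sweeps gives
$$2\mu_{l'}\sum_je_j=\mathbb E_{l'}\big(\|x_k\|^2-\|K_kx_k\|^2+\mu_{l'}^2\rho_k^2\big),$$
whose absolute value is $O(A\sqrt{D/g_l})$ by (3.2). Thus (3.6) bounds this contribution too. Now (3.3) proves the claim.

**Claim 3.** Put $S(c)^2=\frac1n\sum_{k\le n}\|x_k-c\|^2$. Then $S(c_l)^2\lesssim A\sqrt D$ for all $l\le J$.

Divide $\{1,\dots,n\}$ into consecutive blocks of length $2^{l+1}$. Each block contains exactly one sweep $k^*$ of level $l$. For $k$ in that block, $\|x_k-x_{k^*}\|^2$ is at most $2^{l+1}$ times the sum of $\|x_{i+1}-x_i\|^2$ over the block. Lemma 2.6 and the triangle inequality in $\ell^2$ give, for every $c$,
$$\big|(\mathbb E_l\|x_k-c\|^2)^{1/2}-S(c)\big|\lesssim2^l\sqrt{D/n}.\tag{3.7}$$
By (3.2), the same estimate holds with $K_kx_k$ in place of $x_k$ in the first term. If $\|c-x\|\le A$, then $S(c)\lesssim A$. So both $\mathbb E_l\|x_k-c\|^2$ and $\mathbb E_l\|K_kx_k-c\|^2$ equal $S(c)^2+O(\eta_lA\sqrt D)$.

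Let $l<J$. Apply Claim 2 with $l'=l$ from time $t$ to the end of the sweep, and with $l'=l+1$ from the beginning to time $t$. Average over $0\le t<M$. Since the mean $c_l$ minimizes the mean squared distance,
$$\begin{aligned}\mathbb E_l\|K_kx_k-c_l\|^2&\le\mathbb E_l\frac1M\sum_{t<M}\|y_{k,t}-c_l\|^2+O(\eta_lA\sqrt D)\\&\le\mathbb E_l\frac1M\sum_{t<M}\|y_{k,t}-c_{l+1}\|^2+O(\eta_lA\sqrt D)\\&\le\mathbb E_l\|x_k-c_{l+1}\|^2+O(\eta_lA\sqrt D).\end{aligned}$$
Consequently,
$$S(c_l)^2\le S(c_{l+1})^2+O(\eta_lA\sqrt D).\tag{3.8}$$

At the last level the weights are small enough for a direct estimate:
$$\mathbb E_J\max_t\|y_{k,t}-x_k\|^2\le\mu_J^2M\,\mathbb E_J\rho_k^2\lesssim MD/n^3\le D.$$
Lemma 2.6 gives $S(x)^2\lesssim D$, so (3.7) gives $\mathbb E_J\|x_k-x\|^2\lesssim D$. Hence $\|c_J-x\|^2\lesssim D$ and $S(c_J)^2\lesssim D$. Sum (3.8) and use (3.3).

**Claim 4.** $\operatorname{res}(x)^2\lesssim D$.

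Apply Claim 2 with $l'=l$ and $s_k=0$, choosing $t_k$ to maximize $\|y_{k,t}-c_l\|$. With Claim 3 this gives
$$\mathbb E_l\max_t\|y_{k,t}-c_l\|^2\lesssim A\sqrt D.$$
Also $\|c_l-x\|^2\le(S(c_l)+S(x))^2\lesssim A\sqrt D$. Therefore $A^2\lesssim A\sqrt D$, that is, $A^2\lesssim D$. For every $j$, (2.3) and (3.2) now give
$$\|x-T_jx\|^2\lesssim\mathbb E_0\big(\rho_k^2+\|v_{k,j}-x\|^2\big)\lesssim D.$$
This completes the proof. □

We finish with two consequences.

**Corollary 3.5.** *Fix $0<\varepsilon\le1/2$. The least length of a $K$-method of accuracy $\varepsilon$ satisfies the following bounds.*

| Schedules allowed | Lower bound | Upper bound |
|---|---|---|
| One $K$-mapping, repeated | $N^{1/2}/80$ | $O(\varepsilon^{-2}N^{1/2})$ |
| Fixed order, arbitrary weights | $N^{1/3}/140$ | $O(\varepsilon^{-2}N^{1/3}\log^2N)$ |
| Arbitrary orders, rank $\le R$, column sums $\le m$ | $(N/Rm)^{1/3}/80$ | $O(\varepsilon^{-2}N^{1/3})$ |
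| Arbitrary orders and weights | $N^{1/5}/14$ | $O(\varepsilon^{-2}N^{1/3})$ |

*In the third row $R\ge1$ and $m\ge m_0\varepsilon^{-2}$, where $m_0\ge1$ is an absolute constant.*

*Proof.* The lower bounds are Theorems 3.1 and 3.3; for the last row take $R=m=n$.

For the first upper bound, give every mapping the weight $1/(2\sqrt N)$ and let $W=K_1$. Then $\|v_{1,j}-x\|\le\rho_1/2$, so (2.2) and (2.3) give descent constant $16\sqrt N$. Apply Lemma 2.5 to this mapping and to those of Theorems 3.2 and 3.4. The weight matrix in Theorem 3.4 has constant rows and column sums at most $1$. Its repetitions therefore have rank one and column sums $O(\varepsilon^{-2})$. □

**Corollary 3.6.** *The mapping $W:x\mapsto x_{n+1}$ of Theorem 3.4 is a nonexpansive self-mapping of $C$ with $\mathrm{Fix}(W)=F$. If $\sigma>0$ and $\operatorname{res}(y)\ge\sigma\operatorname{dist}(y,F)$ for all $y\in C$, then*
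$$\operatorname{dist}(Wx,F)^2\le(1-c\sigma^2)\operatorname{dist}(x,F)^2$$
*for all $x\in C$, with an absolute constant $c>0$. Thus restarting (2.5) after every $O(N^{1/3})$ sweeps gives a linear rate per restart that is independent of $N$.*

*Proof.* Use the descent inequality with $p=P_Fx$. □

**Remark 3.7.** The exponent $1/3$ is determined for a fixed order, and for weight matrices of bounded rank and bounded column sums. For unrestricted schedules we have proved only that it lies between $1/5$ and $1/3$. We do not claim that the factor $\log^2N$ or the dependence on $\varepsilon$ is optimal. Theorem 3.2 uses zero weights and more general convex combinations than (1.2), and Lemma 2.5 adds an outer Halpern loop. The lower bounds do not cover weights or orders chosen at random or from the observed residuals.
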